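# An efficiency bound for samplers that combine PMMH and particle Gibbs steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The PMMH+PG sampler of Mendes, Carter, Gunawan and Kohn updates some parameters of a state space model by particle marginal Metropolis–Hastings (PMMH) and the others by particle Gibbs (PG). We study how much this combination can gain when the PMMH proposals are fixed symmetric random walks. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the posterior covariance of the parameters relative to their mean covariance given the states, and let $h$ be the largest $k$ with $\lambda_k\ge k$.

Our lower bounds hold for every posterior with a finite nonsingular covariance. In a stationary run with standard PG updates, each PMMH step supplies at most one effective sample in total over $d$ uncorrelated directions, beyond an explicit allowance for the PG steps. The constant one is optimal. If $h\ge2$ and the increments are mixtures of centred Gaussians, some linear function needs at least $h/16$ particle filter runs per effective sample, whatever the split, the PG steps and the number of particles. Under strong log-concavity, smoothness and a bound on the likelihood noise, a split along the eigenvectors with an exact Gibbs step needs $O(h)$ runs.

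Two Gaussian examples follow. In the first, every split of the original coordinates loses a factor of order $d$ or more. In the second, any algorithm that sees the data only through likelihood ratios and draws of the states needs order $h$ of them.

## 1 Introduction

This article concerns the efficiency of particle Markov chain Monte Carlo methods for state space models with many parameters. Its aim is to find the best efficiency that can be reached by dividing the parameters between random walk PMMH steps and PG steps.

Andrieu et al. (2010) introduce both kinds of step. Mendes et al. (2020) show that they can be combined on one augmented space, prove uniform ergodicity under a bound on the likelihood estimate, and report large gains in stochastic volatility models. They choose the split by running PG and moving the slowly mixing parameters to a random walk PMMH step. They also point out that theory gives the user no guidance on this choice.

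Each kind of step is well understood on its own. Liu et al. (1994) relate the speed of data augmentation to the correlation between parameters and latent variables, and Roberts and Sahu (1997) compute rates for Gaussian targets. Lindsten et al. (2015) and Andrieu et al. (2018) control the additional effect of the particles. For random walks, Roberts et al. (1997) and Sherlock et al. (2015) obtain a cost of order $d$ in scaling limits, and Kamatani (2014) shows that no choice of increment improves this order for a Gaussian target. Andrieu et al. (2024) and Pozza and Zanella (2024) give non-asymptotic bounds for Gaussian increments and strongly log-concave targets. Fill and Janson (2026) prove that linear functions of a stationary random walk Metropolis chain have positive autocorrelation at lag one.

These results do not bound the combined sampler. Its steps can compensate for each other, and their product is not reversible, so the usual passage from a one-step bound to a variance bound is unavailable.

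We prove an inequality that does add up over the steps. Consider a stationary run with $n$ symmetric random walk PMMH steps and $m$ standard PG steps, in any fixed order. The effective sample sizes along the eigenvectors satisfy

$$
\sum_{i=1}^d\Big(\mathrm{ESS}_i-1-\frac{m}{\lambda_i}\Big)_+\le n .
$$

The only condition on the posterior is a finite nonsingular covariance. A second version allows arbitrary PG steps when the increments have a nonnegative characteristic function. The two lead to a cost per effective sample of order at least $h=\max\{k:\lambda_k\ge k\}$. Under regularity conditions we attain this order by splitting along the eigenvectors. To our knowledge, the inequality and the identification of $h$ as the optimal order are new.

Section 2 defines the sampler and states the lower and upper bounds. Section 3 gives an example in which splitting the original coordinates fails. Section 4 gives an example in which proposals that use the particles, or adapt, still meet the barrier $h$. All proofs are in the supplement that follows the references.

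## 2 The efficiency of the PMMH+PG sampling scheme

### 2.1 State space model

Write $x=x_{1:T}$ for the states and $y=y_{1:T}$ for the data. The parameter $\theta\in\mathbb R^d$ has prior density $p(\theta)$. Let $\pi$ be the posterior of $(\theta,x)$, and define

$$
\Sigma:=\mathrm{Cov}_\pi(\theta),\qquad C:=E_\pi\{\mathrm{Cov}_\pi(\theta\mid x)\}.
$$

We assume throughout that $\Sigma$ is finite and nonsingular. Since $0\preceq C\preceq\Sigma$, there are affine coordinates $\eta=(\eta_1,\dots,\eta_d)$ for $\theta$ in which the mean is zero and

$$
\Sigma=I,\qquad C=\mathrm{diag}(1/\lambda_1,\dots,1/\lambda_d),\qquad \infty\ge\lambda_1\ge\dots\ge\lambda_d\ge1 .
$$

We call these the *canonical coordinates*. The number $1-1/\lambda_i$ is the Bayesian fraction of missing information for $\eta_i$. Put

$$
h:=\max\{k\le d:\lambda_k\ge k\}.
$$

### 2.2 Target distribution

A particle filter with $N$ particles, run at $\theta$, produces a particle system $U$, an unbiased likelihood estimate $Z(U,\theta)$, and an index $J$ that selects a trajectory. Let $\Psi_\theta$ be the law of $(U,J)$, and let $W:=Z(U,\theta)/p(y\mid\theta)$. The augmented target of Andrieu et al. (2010) is

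$$
\tilde\pi(d\theta,du,dj)=\pi(d\theta)\,W(u,\theta)\,\Psi_\theta(du,dj). \tag{1}
$$

Under $\tilde\pi$, the parameter and the selected trajectory have law $\pi$. The vector $b$ of particle labels along that trajectory is uniform and independent of them. Conditional sequential Monte Carlo (CSMC) draws the remaining variables from $\tilde\pi$ given $(\theta,x,b)$. We use only these facts, which hold for both ancestral tracing and backward simulation.

### 2.3 Sampling scheme

Let $q_1,\dots,q_{p_1}$ be fixed symmetric probability laws on $\mathbb R^d$. They need not have densities.

**Sampling Scheme 1 (random walk PMMH+PG).** Each iteration updates $(\theta,U,J)$ in four parts.

1. (PMMH steps) For $i=1,\dots,p_1$, draw $\xi\sim q_i$, set $\theta^*=\theta+\xi$ and draw $(U^*,J^*)\sim\Psi_{\theta^*}$. Accept $(\theta^*,U^*,J^*)$ with probability
$$1\wedge\frac{Z(U^*,\theta^*)\,p(\theta^*)}{Z(U,\theta)\,p(\theta)}.$$
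2. (PG steps) Discard the unselected particles. Apply $p_2$ Markov kernels, each of which changes only $\theta$ and preserves $\pi(\theta\mid x)$.
3. Regenerate the unselected particles by CSMC.
4. Redraw $J$ from $\tilde\pi(\cdot\mid U,\theta)$.

A *coordinate split* is a scheme in which Part 1 changes only the coordinates in some set $S$ and Part 2 changes only the others. The sampler of Mendes et al. (2020) with random walk proposals has this form once its adaptation has stopped. Sampling Scheme 1 also allows linear reparametrizations and overlapping blocks.

A PG step is *standard* if it updates a block by an exact Gibbs draw, an independence Metropolis–Hastings step, or a Metropolis step with a fixed symmetric increment law. An increment law is *positive* if its characteristic function is nonnegative. Centred Gaussian laws, possibly singular, and all their mixtures are positive.

### 2.4 Definition of inefficiency

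All runs start in stationarity. Let $\theta^{(t)}$ be the parameter after step $t$, and estimate the mean of $f(\theta)$ by $\hat f=\sum_tc_tf(\theta^{(t)})$, where the $c_t$ are deterministic and sum to one. The effective sample size is

$$
\mathrm{ESS}(f):=\mathrm{Var}_\pi(f)/\mathrm{Var}(\hat f).
$$

When $\hat f$ is the average over $M$ iterations, the integrated autocorrelation time and the time normalized variance are

$$
\mathrm{IACT}(f):=\limsup_{M\to\infty}\frac{M}{\mathrm{ESS}(f)},\qquad \mathrm{TNV}(f):=(p_1+1)\,\mathrm{IACT}(f).
$$

Thus TNV is the criterion of Mendes et al. (2020), with computing time measured in particle filter runs.

### 2.5 The lower bound

The next theorem applies to any deterministic sequence of the steps in Parts 1 to 4, provided that discarded particles are regenerated before they are needed. The kernels may differ from step to step.

**Theorem 1.** *Consider a stationary run with $n$ PMMH steps, $m$ PG steps and $\ell$ applications of Part 4, with any particle filter and any $N$.*

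*(a) If the PG steps are standard, then*
$$
\sum_{i=1}^d\Big(\mathrm{ESS}(\eta_i)-1-\frac m{\lambda_i}\Big)_+\le n. \tag{2}
$$

*(b) If the PMMH increment laws are positive, then for arbitrary PG steps*
$$
\sum_{i=1}^d\Big((1-\lambda_i^{-1})^2\,\mathrm{ESS}(\eta_i)-1-\frac{2n+\ell}{\lambda_i}\Big)_+\le 2n. \tag{3}
$$

**Corollary 1.** *Sampling Scheme 1 satisfies the following bounds.*

*(a) If its PG steps are standard, then $\sum_{i\le h}1/\mathrm{IACT}(\eta_i)\le p_1+p_2$. If it has no PG steps, then $\sum_{i\le d}1/\mathrm{IACT}(\eta_i)\le p_1$.*

*(b) If its increment laws are positive and $h\ge2$, then*
$$
\max_{i\le h}\mathrm{TNV}(\eta_i)\ge h/16 .
$$

*(c) If it has no PMMH steps, then $\mathrm{TNV}(\eta_1)\ge\lambda_1-2$.*

**Remark 1.** The coefficient of $n$ in (2) cannot be lowered. Let the posterior of $\theta$ be uniform on $([-a,a]\cup[1-a,1+a])^d$ with $a<1/2$, and let the likelihood estimate be exact. Use the increments $\pm e_1,\dots,\pm e_d$ in turn. Each sweep chooses the interval of every coordinate afresh. For the average of the initial point and the results of $M$ sweeps, each ESS tends to $M+1$ as $a\to0$. The left side of (2) therefore tends to $dM=n$.

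### 2.6 A sampling scheme that attains the bound

**Assumption 1.** The matrix $C$ is nonsingular. The densities $\pi(\theta)$ and $\pi(\theta,x)$ are positive and twice continuously differentiable in $\theta\in\mathbb R^d$. For some $\kappa\ge1$ and all $\theta,x$,

$$
\kappa^{-1}\Sigma^{-1}\preceq-\nabla^2\log\pi(\theta)\preceq\kappa\Sigma^{-1},\qquad -\nabla_\theta^2\log\pi(\theta,x)\preceq\kappa C^{-1}.
$$

**Assumption 2.** There is $\gamma<\infty$ such that $E_{\tilde\pi}(W\mid\theta,x,b)\le\gamma$ for all $(\theta,x,b)$.

Assumption 1 holds with $\kappa=1$ for every nondegenerate jointly Gaussian posterior, however ill-conditioned. It requires no concavity or smoothness in $x$. Assumption 2 is weaker than the condition $W\le\gamma$ used by Mendes et al. (2020), and it holds with $\gamma=1$ when the likelihood estimate is exact.

**Sampling Scheme 2 (canonical split).** Fix $1\le k\le d$ and use Sampling Scheme 1 with $p_1=p_2=1$.

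1. The PMMH step proposes to add independent $N(0,1/(\kappa k))$ variables to $\eta_1,\dots,\eta_k$.
2. The PG step draws $\eta_{k+1:d}$ from $\pi(\cdot\mid\eta_{1:k},x)$. Alternatively, it may draw all of $\theta$ from $\pi(\cdot\mid x)$.

**Theorem 2.** *There is an absolute constant $c_0$ such that, under Assumptions 1 and 2, Sampling Scheme 2 satisfies*
$$
\mathrm{TNV}(f)\le c_0\,\gamma\kappa^2\,(k+\lambda_{k+1})
$$
*for every nonconstant square integrable $f(\theta)$, where $\lambda_{d+1}:=0$. In particular, $k=h$ gives $\mathrm{TNV}(f)\le3c_0\gamma\kappa^2h$.*

**Remark 2.** Suppose that $\gamma$ and $\kappa$ are bounded and $h\ge2$. Among schemes with positive increment laws, the least attainable worst-case TNV is then of exact order $h$. The pure samplers need at least $d$ and $\lambda_1-2$. For example, if $\lambda_i=d/i$, both pure samplers need order $d$ or more, while the best combination needs order $\sqrt d$.

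**Remark 3.** The canonical coordinates can be estimated from a pilot run of PG that draws $\theta$ from $\pi(\cdot\mid x)$. Two successive draws are independent given the intervening trajectory, so their difference $\Delta$ satisfies $C=\frac12E(\Delta\Delta^\top)$ for every $N$. We do not analyse the estimation error.

## 3 First example: splitting the original coordinates

This section shows that the change of coordinates in Sampling Scheme 2 cannot be omitted. The conclusion holds even when performance is judged only on the individual parameters, as in Mendes et al. (2020).

Let $d\ge8$, $r=d-1$ and $\omega\ge4d^3$. Take $\theta=(\alpha,\beta_1,\dots,\beta_r)$, $T=1$ and

$$
\beta\sim N(0,I_r),\quad \alpha\mid\beta\sim N\Big(r^{-1/2}\sum_j\beta_j,\ \frac1\omega\Big),\quad x\mid\theta\sim N\Big(\alpha,\frac1d\Big),\quad y\mid x\sim N\Big(x,1-\frac1d\Big). \tag{4}
$$

Use the importance density $p(x\mid\theta,y)$ and any $N\ge2$, so that the likelihood estimate is exact.

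**Theorem 3.** *Model (4) has $h=1$ and the following properties.*

*(a) The PG sampler that draws $\theta$ from $\pi(\cdot\mid x)$ has $d\le\mathrm{IACT}(\alpha)\le3d$ and $\mathrm{IACT}(\beta_j)\le3$ for all $j$.*

*(b) Every coordinate split with positive increment laws has $\mathrm{TNV}\ge d/8$ for at least one coordinate. If $S$ and its complement are both nonempty, then $\mathrm{TNV}(\alpha)\ge\omega/(32d^2)$.*

*(c) Sampling Scheme 2 with $k=1$ has $\mathrm{TNV}(f)\le2c_0$ for every nonconstant square integrable $f(\theta)$.*

The pilot run singles out $\alpha$, which is also the only parameter in the state equation. Since $\omega$ is arbitrary, the split $S=\{\alpha\}$ can nevertheless be worse than the pilot sampler by any factor. The canonical split moves $\alpha$ together with the regression of $\beta$ on $\alpha$, and improves on the pilot sampler by a factor of order $d$.

## 4 Second example: proposals that use the particles

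Mendes et al. (2020) allow the PMMH proposal to depend on the particles, and suggest the gradient proposals of Dahlin et al. (2015) and Nemeth et al. (2016) as refinements. No lower bound can hold for all proposals in a fixed model, because the proposal could be the posterior itself. We therefore restrict only the way in which an algorithm learns about the data.

Fix finite numbers $\lambda_1\ge\dots\ge\lambda_d>1$ and let $\Lambda=\mathrm{diag}(\lambda_i)$. Take $T=1$, a flat prior, and

$$
x\mid\theta\sim N(\theta,\Lambda^{-1}),\qquad y\mid x\sim N(x,I-\Lambda^{-1}). \tag{5}
$$

The posterior of $\theta$ is $N(y,I)$ and $C=\Lambda^{-1}$, so the $\lambda_i$ have their earlier meaning.

An algorithm knows the model but not $y$. At points $\theta$ of its choice, it may request the likelihood ratio $p(y\mid\theta)/p(y\mid0)$ or an independent draw from $p(x\mid\theta,y)$. It may be randomized and adaptive, and all other computation is free.

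**Theorem 4.** *In model (5), suppose that an algorithm uses at most $n$ likelihood ratios and $m$ draws of the states. Suppose also that, for every $y$, its output is within total variation distance $1/4$ of the posterior of $\theta$. Then, for every $1\le k\le d$,*
$$
n>k/2\qquad\text{or}\qquad m\ge(\lambda_k-1)/87 .
$$
*In particular, $n+m\ge(h-1)/87$. Conversely, for $k<d$ an exact posterior draw can be made with $n=k$ and $m=\lceil\lambda_{k+1}-1\rceil$. It can also be made with $n=d$ and $m=0$.*

**Remark 4.** With the importance density $p(x\mid\theta,y)$, a filter run supplies one likelihood ratio and at most $N$ draws. PG steps need no further access to $y$, and neither do gradient or Hessian estimates computed from the particles. Any sampler built from these ingredients therefore needs at least
$$\max_k\min\{k/2,\ (\lambda_k-1)/(87N)\}$$
filter runs to produce one approximate draw. This leaves room for savings from using all the particles of a run, but the total number of particles must still be of order $h$ or more.

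## 5 Discussion

Our results give a rule for dividing the parameters. Order the canonical directions by their missing information, send the first $h$ to a random walk PMMH step, and leave the rest to PG. Under Assumptions 1 and 2, and for $h\ge2$, this rule is optimal among the schemes of Corollary 1(b) up to a factor of order $\gamma\kappa^2$. Combining the two steps helps most when the missing information is concentrated in a few directions.

The upper bound needs strong assumptions, and we have not optimized its constant. Theorem 1 does not cover moves of other kinds, such as interweaving, the augmentation of Fearnhead and Meligkotsidou (2016), or the marginalized sampler of Corenflos (2025). Theorem 4 permits arbitrary algorithms, but it concerns the first draw in one family of models and excludes exact likelihood gradients.

---

# Supplement

Section S1 proves Theorem 1 and Corollary 1. Sections S2, S3 and S4 prove Theorems 2, 3 and 4.

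## S1 The lower bound

A run is a Markov chain $V_0,V_1,\dots$, with one transition for each step. Discarding and regenerating particles count as steps, so the state space may depend on $t$. Each $V_t$ determines a pair $(\theta,x)$ with law $\pi$.

Consider one step, from $V$ to $V'$, and a function $\phi(\theta,x)\in L^2(\pi)$. A *score* for $\phi$ is a square integrable $s=s(V,V')$ such that

$$
E(s\mid V)=0,\qquad E(s\mid V')=E\{\phi(V')-\phi(V)\mid V'\}. \tag{S1}
$$

Let $D(\phi)$ be the infimum of $E(s^2)$ over all scores, with $D(\phi)=\infty$ if there is none. The conditions (S1) are linear, so $\sqrt D$ is subadditive. If the step leaves $\phi$ unchanged, then $D(\phi)=0$.

The first lemma is a Cramér–Rao inequality on path space. The idea is that of the uncertainty relations of Di Terlizzi and Baiesi (2019) and Dechant and Sasa (2020).

**Lemma S1.** *Let $D_t$ refer to step $t$. For every $f(\theta)\in L^2(\pi)$ and every nonconstant $\phi\in L^2(\pi)$,*
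$$
\mathrm{Var}(\hat f)\ge\frac{\mathrm{Cov}_\pi(f,\phi)^2}{\mathrm{Var}_\pi(\phi)+\sum_tD_t(\phi)} .
$$

*Proof.* We may assume that $\phi$ is centred and that each step has a score $s_t$. Put $M_t=\phi(V_0)+s_1+\dots+s_t$. By the Markov property and the first part of (S1), $M_t$ is a martingale.

We claim that $E(M_t\mid V_t)=\phi(V_t)$. This holds at $t=0$. If it holds at $t-1$, the Markov property gives $E(M_{t-1}\mid V_{t-1},V_t)=\phi(V_{t-1})$. The second part of (S1) then gives the claim at $t$.

Let $M_*$ be the final value of the martingale. For every $t$,
$$E\{M_*f(\theta^{(t)})\}=E\{M_tf(\theta^{(t)})\}=\mathrm{Cov}_\pi(f,\phi).$$
Hence $\mathrm{Cov}(M_*,\hat f)=\mathrm{Cov}_\pi(f,\phi)$, while $\mathrm{Var}(M_*)=\mathrm{Var}_\pi(\phi)+\sum_tE(s_t^2)$. Apply the Cauchy–Schwarz inequality and take the infimum over scores. ∎

Call a step *positive* if its kernel is self-adjoint and positive semidefinite on $L^2$ of its invariant law. The positivity argument below follows Baxendale (2005) and Andrieu and Vihola (2015).

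**Lemma S2.** *If a positive step leaves $\chi\in L^2(\pi)$ unchanged, then $D(\phi)\le E_\pi(\phi-\chi)^2$. Gibbs draws, Part 4, independence Metropolis–Hastings steps, and PMMH steps with a positive increment law are all positive.*

*Proof.* Since $D(\chi)=0$, we may assume $\chi=0$. Let $P$ be the kernel, and put $g=(I+P)^{-1}\phi$ and $s=g(V')-Pg(V)$. Then $E(s\mid V)=0$. By reversibility,
$$E(s\mid V')=(I-P^2)g(V')=(I-P)\phi(V').$$
Thus $s$ is a score, and $E(s^2)=\|g\|^2-\|Pg\|^2\le\|\phi\|^2$.

Gibbs draws and Part 4 are orthogonal projections. For a PMMH step, write $\zeta=(U,J)$ and $\tilde\pi(d\theta,d\zeta)=w(\theta,\zeta)\,d\theta\,\Psi_\theta(d\zeta)$. For bounded $f$, set
$$F_a(\theta)=\int f(\theta,\zeta)\,1\{w(\theta,\zeta)>a\}\,\Psi_\theta(d\zeta),\qquad a>0.$$
This function is bounded and integrable. Rejections contribute a nonnegative amount to $\langle f,Pf\rangle$, and $w\wedge w^*=\int_0^\infty1\{w>a\}1\{w^*>a\}\,da$. Therefore
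$$
\langle f,Pf\rangle\ge\int_0^\infty\!\!\iint F_a(\theta)F_a(\theta+\xi)\,d\theta\,q(d\xi)\,da\ge0,
$$
where the last inequality follows from Plancherel's theorem.

For an independence step, condition on the variables held fixed, and let $w$ be the density of the target with respect to the proposal $q$. The same identity bounds the quadratic form below by $\int_0^\infty(\int f\,1\{w>a\}\,dq)^2\,da$. ∎

The next lemma treats random walk steps, which need not be positive. For ordinary random walk Metropolis and constant $\chi$, the second inequality in (S2) is the non-strict form of the lag one result of Fill and Janson (2026). The first inequality is what allows different steps to be added.

**Lemma S3.** *Consider a PMMH step or a random walk PG step with a symmetric increment law. Let $\Delta$ be the change in $\theta$, and let $R=\frac12E(\Delta\Delta^\top)$. For $u\in\mathbb R^d$ and any $\chi\in L^2(\pi)$ that the step leaves unchanged,*
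$$
D(u^\top\theta)\le u^\top Ru\le E_\pi(u^\top\theta-\chi)^2. \tag{S2}
$$
*Moreover, $\mathrm{tr}(\Sigma^{-1}R)\le1$.*

*Proof.* Write the increment as $\xi=\epsilon v$, where $v$ has the increment law and $\epsilon$ is an independent uniform sign. Condition on $v$. The step is then a reversible Metropolis step with proposals $\pm v$, and $V$ still has the invariant law. Put $z=u^\top v$. We may assume $z>0$, since the case $z=0$ is trivial and $v$ may be replaced by $-v$.

For bounded $g$,
$$
E\{\xi g(V')\}=E[\xi\{g(V')-g(V)\}]=E[\Delta\{g(V')-g(V)\}]=2E\{\Delta g(V')\}.
$$
The first equality uses $E(\xi\mid V)=0$. The second holds because $V'=V$ on rejection and $\Delta=\xi$ on acceptance. The third is reversibility. It follows that $s=\frac12E(u^\top\xi\mid V,V')$ satisfies (S1) for $\phi=u^\top\theta$.

Let $a_+$ and $a_-$ be the acceptance probabilities given $V$ and the sign. On acceptance, $s=\pm z/2$. On rejection, $s=\frac z2(a_--a_+)/(2-a_+-a_-)$. Now $|a_+-a_-|$ is at most $a_++a_-$ and at most $2-a_+-a_-$. Hence, with $0/0=0$,
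$$
E(s^2\mid V)=\frac{z^2}{8}\Big\{a_++a_-+\frac{(a_+-a_-)^2}{2-a_+-a_-}\Big\}\le\frac{z^2}{4}(a_++a_-)=\frac12E\{(u^\top\Delta)^2\mid V\}. \tag{S3}
$$

Next put $F=u^\top\theta-\chi$. On the event $\Delta=v$ we have $z=F(V')-F(V)$, and so $z^2\le2F(V')_+^2+2F(V)_-^2$. Reversibility gives
$$
\tfrac12E(u^\top\Delta)^2=z^2\Pr(\Delta=v)\le2E\{F(V)_+^2;\Delta=-v\}+2E\{F(V)_-^2;\Delta=v\}\le E_\pi(F^2). \tag{S4}
$$
The last inequality holds because each sign is proposed with probability $1/2$, independently of $V$.

Still conditioning on $v\ne0$, apply (S4) with $u=\Sigma^{-1}v/(v^\top\Sigma^{-1}v)^{1/2}$ and $\chi=E_\pi(u^\top\theta)$. Since $\Delta\in\{0,\pm v\}$, this yields $\frac12E(\Delta^\top\Sigma^{-1}\Delta\mid v)\le1$.

Finally average over $v$. The variable $E(s\mid V,V')$ is a score for the original step, and its second moment is at most $E(s^2)$. All the assertions follow. ∎

**Proof of Theorem 1.** Use canonical coordinates, and let $r_i$ be the sum of $R_{ii}$ over the PMMH steps. Lemma S3 gives $r_i\ge0$ and $\sum_ir_i\le n$. Put $\bar\eta_i=E_\pi(\eta_i\mid x)$. Then
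$$
E_\pi(\eta_i-\bar\eta_i)^2=\lambda_i^{-1},\qquad \mathrm{Var}_\pi(\bar\eta_i)=\mathrm{Cov}_\pi(\eta_i,\bar\eta_i)=1-\lambda_i^{-1}.
$$

(a) Take $f=\phi=\eta_i$ in Lemma S1. The PMMH steps contribute at most $r_i$ to $\sum_tD_t(\phi)$. A standard PG step leaves $\bar\eta_i$ unchanged, so it contributes at most $1/\lambda_i$ by Lemma S2 or S3. The other steps do not change $\theta$. Hence $\mathrm{ESS}(\eta_i)\le1+m/\lambda_i+r_i$, which proves (2).

(b) Terms with $\lambda_i=1$ vanish. For the others, take $f=\eta_i$ and $\phi=\bar\eta_i$. Only the PMMH steps and Part 4 change $x$. Part 4 is positive and leaves $\eta_i$ unchanged, so it contributes at most $1/\lambda_i$. For a PMMH step, subadditivity and Lemmas S2 and S3 give
$$
D(\bar\eta_i)\le2D(\eta_i)+2D(\bar\eta_i-\eta_i)\le2R_{ii}+2/\lambda_i .
$$
Hence $(1-\lambda_i^{-1})^2\,\mathrm{ESS}(\eta_i)\le1+(2n+\ell)/\lambda_i+2r_i$, which proves (3). ∎

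**Proof of Corollary 1.** A run of $M$ iterations has $n=Mp_1$, $m=Mp_2$ and $\ell=M$. Divide (2) and (3) by $M$ and let $M\to\infty$. Since $\sum_{i\le h}1/\lambda_i\le1$, inequality (2) gives (a).

If $h\ge2$, then $(1-\lambda_i^{-1})^2\ge1/4$ for $i\le h$. Inequality (3) gives
$$\tfrac14\sum_{i\le h}1/\mathrm{IACT}(\eta_i)\le4p_1+1,$$
and (b) follows.

Part (c) is trivial if $\lambda_1\le2$. Otherwise (3) with $n=0$ gives $\mathrm{IACT}(\eta_1)\ge\lambda_1(1-\lambda_1^{-1})^2\ge\lambda_1-2$. ∎

## S2 The upper bound

The proof combines an overlap bound with isoperimetry, as in Andrieu et al. (2024) and the work cited there. Treating a dominant eigenspace separately is familiar from Cui et al. (2016), who compare the likelihood with the prior.

We use canonical coordinates and write $\theta$ for $\eta$. Put $\Lambda=C^{-1}$ and $G(\theta)=-\log\pi(\theta)$. Assumption 1 gives

$$
\kappa^{-1}I\preceq\nabla^2G\preceq\kappa I,\qquad -\nabla_\theta^2\log\pi(x\mid\theta)\preceq\kappa\Lambda. \tag{S5}
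$$

Observe the sampler just after Part 2. The state $z=(\theta,x,b)$ is a Markov chain, with kernel $K$ and invariant law $\bar\pi$. Define a substochastic kernel $L(\theta,\cdot)$ by the following ideal update.

1. Propose $\theta^*=\theta+\xi$. Continue with probability $1\wedge\pi(\theta^*)/\pi(\theta)$, and otherwise discard the mass.
2. Draw $x^*\sim\pi(\cdot\mid\theta^*)$ and uniform labels $b^*$.
3. Apply the PG step.

The next lemma uses Jensen's inequality in the way that Lindsten et al. (2015) and Andrieu et al. (2018) do for CSMC.

**Lemma S4.** *Under Assumption 2, $K(z,\cdot)\ge L(\theta,\cdot)/(2\gamma)$.*

*Proof.* Let $W$ be the relative likelihood estimate after CSMC has been run from $z$, and put $a=\pi(\theta^*)/\pi(\theta)$. By (1), the accepted proposals have law
$$
q(d\xi)\,\Psi_{\theta^*}(d\zeta^*)\Big(1\wedge\frac{aW^*}{W}\Big)=q(d\xi)\,\tilde\pi(d\zeta^*\mid\theta^*)\Big(\frac1{W^*}\wedge\frac aW\Big)\ge q(d\xi)\,\tilde\pi(d\zeta^*\mid\theta^*)\,\frac{1\wedge a}{W+W^*}.
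$$
Integrate out the unselected particles in both systems. By Jensen's inequality and Assumption 2, the mean of $1/(W+W^*)$ is at least $1/(2\gamma)$. Applying the PG step gives the result. ∎

**Lemma S5.** *Suppose that Assumption 1 holds. Put $\delta=\frac1{20}\{\kappa(k+\lambda_{k+1})\}^{-1/2}$ and $\varepsilon=e^{-5}/4$. If $|\theta-\vartheta|\le\delta$, then $L(\theta,\cdot)\wedge L(\vartheta,\cdot)$ has mass at least $\varepsilon$.*

*Proof.* We first compare the laws of the states at two parameter values. Let $s(x)=\nabla_\theta\log\pi(x\mid\theta)$. By (S5) and Taylor's theorem,
$$
\log\frac{\pi(x\mid\theta+v)}{\pi(x\mid\theta)}\ge v^\top s(x)-\frac\kappa2v^\top\Lambda v .
$$
Exponentiating and integrating gives $E(e^{v^\top s}\mid\theta)\le e^{\kappa v^\top\Lambda v/2}$ for all $v$. Thus $s$ is integrable with mean zero. The Kullback–Leibler divergence between the two laws is therefore at most $\kappa v^\top\Lambda v/2$, and Pinsker's inequality gives
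$$
|\pi(\cdot\mid\theta)-\pi(\cdot\mid\theta+v)|_{TV}\le\tfrac12(\kappa v^\top\Lambda v)^{1/2}. \tag{S6}
$$

Write $\theta-\vartheta=v_1+v_2$, with $v_1$ in the first $k$ coordinates and $v_2$ in the others. Pair the increment $\xi$ at $\theta$ with the increment $\xi+v_1$ at $\vartheta$. The two proposals then differ by $v_2$. Let $g$ be the projection of $\nabla G(\theta)$ on the first $k$ coordinates, and set
$$
H=\{\xi:\ g^\top\xi\le-|g|\delta,\ |\xi|^2\le9/\kappa\}.
$$

Each of the $k$ coordinates of $\xi$ has standard deviation at least $20\delta$, and $E|\xi|^2=1/\kappa$. Hence $q(H)\ge0.48-1/9$. Shifting $q$ by $v_1$ changes it by at most $0.02$ in total variation. Writing $q$ also for the density on $\mathbb R^k$, we obtain
$$\int_Hq(\xi)\wedge q(\xi+v_1)\,d\xi\ge1/3.$$

For $\xi\in H$, we have $G(\theta+\xi)-G(\theta)\le4.5$. We also have $g^\top(\xi+v_1)\le0$ and $|\xi+v_1|\le3.05\,\kappa^{-1/2}$. Since $\nabla G$ is $\kappa$-Lipschitz,
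$$
G(\vartheta+\xi+v_1)-G(\vartheta)\le\kappa\delta|\xi+v_1|+\frac\kappa2|\xi+v_1|^2<5 .
$$
Both proposals are therefore accepted with probability at least $e^{-5}$.

By (S6), the two laws of $x^*$ are within $\frac12(\kappa\lambda_{k+1})^{1/2}\delta\le1/40$ in total variation. The output law of the PG step depends only on $x^*$, $b^*$ and the first $k$ coordinates of the proposal. The common mass is thus at least $\frac13e^{-5}\cdot\frac{39}{40}\ge\varepsilon$. ∎

We use two published inequalities.

- **Isoperimetry** (Cousins and Vempala, 2014). Suppose that $\pi\propto e^{-G}$ with $\nabla^2G\succeq\kappa^{-1}I$. If the measurable sets $F_1,F_2,F_3$ partition $\mathbb R^d$ and $\mathrm{dist}(F_1,F_2)\ge\delta$, then $\pi(F_3)\ge(\log2)\kappa^{-1/2}\delta\,\pi(F_1)\pi(F_2)$.
- **Cheeger's inequality** (Lawler and Sokal, 1988). Let $\rho$ be a symmetric law on pairs with marginals $\bar\pi$. Suppose that $\rho(A\times A^c)\ge\Phi\,\bar\pi(A)$ whenever $\bar\pi(A)\le1/2$. Then $\int\{g(z_1)-g(z_2)\}^2d\rho\ge\Phi^2\,\mathrm{Var}_{\bar\pi}(g)$ for all $g\in L^2(\bar\pi)$.

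The second also holds when the marginals of $\rho$ are only bounded by $\bar\pi$, because the missing mass can be placed on the diagonal.

**Proof of Theorem 2.** Let $\mu(dz,dz')=\bar\pi(dz)L(\theta,dz')$, and let $\nu$ be its second marginal. Define
$$
\rho(dz_1,dz_2)=\int\nu(dz')\,\mu(dz_1\mid z')\,\mu(dz_2\mid z').
$$
This measure is symmetric, and its marginals are at most $\bar\pi$.

Fix $A$ with $a=\bar\pi(A)\le1/2$. Put $s(z')=\mu(A\mid z')$ and $B=\{s>1/2\}$, and define
$$
F_1=\{\theta:L(\theta,B^c)<\varepsilon/2\},\qquad F_2=\{\theta:L(\theta,B)<\varepsilon/2\}.
$$
By Lemma S5, these sets are at distance at least $\delta$. Let $F_3$ be the complement of their union, and put
$$\tau=\bar\pi(z\in A,\ \theta\notin F_1)+\bar\pi(z\notin A,\ \theta\notin F_2).$$
Then
$$
\rho(A\times A^c)=\int s(1-s)\,d\nu\ge\tfrac12\{\mu(A\times B^c)+\mu(A^c\times B)\}\ge\varepsilon\tau/4 .
$$

We have $\tau\ge\pi(F_3)$, $\pi(F_1)\ge a-\tau$ and $\pi(F_2)\ge1-a-\tau$. If $\tau\le a/2$, then $\pi(F_1)\pi(F_2)\ge a/8$, and isoperimetry gives $\tau\ge\delta a/(12\sqrt\kappa)$. This inequality is immediate if $\tau>a/2$. Cheeger's inequality therefore applies with $\Phi=\varepsilon\delta/(48\sqrt\kappa)$.

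Let $f\in L^2(\bar\pi)$ be centred, and put $g=Kf$. We use Lemma S4 and then the fact that a variance is the least mean squared deviation from a constant:
$$
\begin{aligned}
\|f\|^2-\|g\|^2&=\int\bar\pi(dz)K(z,dz')\{f(z')-g(z)\}^2\\
&\ge\frac1{2\gamma}\int\{f(z')-g(z)\}^2\,d\mu\\
&\ge\frac1{4\gamma}\int\{g(z_1)-g(z_2)\}^2\,d\rho\ \ge\ \frac{\Phi^2}{4\gamma}\|g\|^2 .
\end{aligned}
$$
The norm of $K$ on centred functions thus satisfies $\|K\|^2\le(1+\Phi^2/(4\gamma))^{-1}$. The autocorrelation at lag $j$ is at most $\|K\|^j$ in absolute value, so
$$
\mathrm{IACT}(f)\le\frac{1+\|K\|}{1-\|K\|}\le\frac4{1-\|K\|^2}\le4+\frac{16\gamma}{\Phi^2}.
$$

Here $\Phi^{-2}$ is an absolute constant times $\kappa^2(k+\lambda_{k+1})$. Also $\gamma\ge1$, because $E_{\tilde\pi}(W\mid\theta)=E_{\Psi_\theta}(W^2)\ge1$. This proves the bound. The last assertion follows from $\lambda_{h+1}<h+1$. ∎

## S3 Coordinate splits

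**Proof of Theorem 3.** The quadratic forms of $\Sigma^{-1}$ and $C^{-1}$ are
$$
A(\theta)=|\beta|^2+\omega\Big(\alpha-r^{-1/2}\sum_j\beta_j\Big)^2+\alpha^2,\qquad B(\theta)=A(\theta)+r\alpha^2 .
$$
Gaussian conditioning on $y\mid\theta\sim N(\alpha,1)$ gives
$$
\sigma^2:=\mathrm{Var}_\pi(\alpha)=\frac{\omega+1}{2\omega+1}\in\Big[\frac12,\frac23\Big],\qquad \mathrm{Cov}_\pi(\alpha,\beta_j)=\frac{r^{-1/2}\omega}{2\omega+1},\qquad \mathrm{Var}_\pi(\beta_j)\ge\frac12 .
$$
The first canonical coordinate is the standardized $\alpha$, with $\lambda_1=1+r\sigma^2$. All other eigenvalues equal one. Hence $h=1$, and Theorem 2 with $\gamma=\kappa=1$ gives (c).

(a) The coordinates $\eta_2,\dots,\eta_d$ are drawn at every iteration independently of all other variables. Parts 3 and 4 keep $x$ with probability $1/N$, and otherwise replace it by a draw from $\pi(\cdot\mid\theta)$.

Put $a=1-1/\lambda_1$. Since $E_\pi(\bar\eta_1\mid\theta)=a\eta_1$, the function $\bar\eta_1$ is an eigenfunction of the chain of states, with eigenvalue $a_N=1/N+(1-1/N)a$. The lag $j$ autocorrelation of $\eta_1$ is therefore $a\,a_N^{j-1}$. Summing over $j$ shows that every nonconstant linear $f$ has
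$$
\mathrm{IACT}(f)=1+\frac{2N}{N-1}\cdot\frac{r\,\mathrm{Cov}_\pi(f,\alpha)^2}{\mathrm{Var}_\pi(f)} .
$$
The moments above now give (a).

(b) Suppose first that $S$ contains all the coordinates. Since $|\beta|^2\le A(\theta)$, Lemma S3 gives $\sum_jD(\beta_j)\le1$ for each PMMH step. For some $j$, the total of $D(\beta_j)$ over one iteration is then at most $p_1/r$. Lemma S1 with $f=\phi=\beta_j$ gives $\mathrm{TNV}(\beta_j)\ge r/2\ge d/8$.

Otherwise, let $Q$ be the coordinate projection onto the complement of $S$. Let $g=\mathrm{Cov}_\pi(\theta,\alpha)/\sigma^2$, so that $g_\alpha=1$ and $g_{\beta_j}=r^{-1/2}\omega/(\omega+1)$. Define
$$
v=Qg,\qquad \phi=(QC^{-1}v)^\top\theta,\qquad \bar\phi=E_\pi(\phi\mid x,\theta_S).
$$
Given $(x,\theta_S)$, the precision of the remaining coordinates is the corresponding principal submatrix of $C^{-1}$. Hence
$$
E_\pi(\phi-\bar\phi)^2=B(v),\qquad \mathrm{Cov}_\pi(\alpha,\phi)=\sigma^2B(v).
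$$
By the Cauchy–Schwarz inequality, $\mathrm{Cov}_\pi(\alpha,\bar\phi)\ge\sigma^2B(v)-\sigma B(v)^{1/2}$.

Parts 2 and 3 leave $\bar\phi$ unchanged. The PMMH steps and Part 4 are positive and leave $\phi$ unchanged, so each has $D(\bar\phi)\le B(v)$ by Lemma S2. If $B(v)\ge8$, Lemma S1 applied to $\alpha$ and $\bar\phi$ therefore gives
$$
\mathrm{TNV}(\alpha)\ge\{\sigma B(v)^{1/2}-1\}^2\ge B(v)/8. \tag{S7}
$$

If $S$ is empty, then $v_\alpha=1$ and $B(v)\ge d$. If $S$ and its complement are both nonempty, let $j$ be the number of $\beta$ coordinates outside $S$. Then $j\le r-1$ when $\alpha\notin S$, and $j\ge1$ when $\alpha\in S$. In either case
$$
\Big|v_\alpha-r^{-1/2}\sum_iv_{\beta_i}\Big|=\Big|1\{\alpha\notin S\}-\frac jr\cdot\frac{\omega}{\omega+1}\Big|\ge\frac1{2r}.
$$
Thus $B(v)\ge\omega/(4d^2)\ge d$, and (S7) completes the proof. ∎

## S4 Arbitrary algorithms

**Proof of Theorem 4.** The log likelihood ratio at $\theta$ is $\theta^\top y-|\theta|^2/2$, so it reveals one linear form of $y$. A draw $x\sim p(\cdot\mid\theta,y)$ is equivalent to
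$$
\theta+\Lambda(x-\theta)\sim N(y,\Lambda-I).
$$
This law does not depend on $\theta$. We may therefore give the algorithm $m$ such vectors before it starts.

Suppose that $n\le k/2$, and put $j=k-n$. Then $j\ge k/2$ and $j\ge1$. Draw $y_{1:k}\sim N(0,s^2I)$, set the other coordinates of $y$ to zero, and condition on the internal randomness of the algorithm. Given the $m$ vectors, $y_{1:k}$ is Gaussian with precision at most $\tau I$, where
$$
\tau=s^{-2}+\frac m{\lambda_k-1}.
$$

Each requested linear form is determined by what the algorithm has already seen. Observing it restricts the conditional Gaussian law to an affine subspace of codimension at most one, and restricts the precision form to that subspace. After all requests, the conditional covariance of $y_{1:k}$ therefore has at least $j$ eigenvalues that are at least $1/\tau$.

The output $\hat\theta$ is a function of what has been seen. Anderson's (1955) inequality states that a ball of given radius has the greatest Gaussian probability when it is centred at the mean. Hence
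$$
\Pr(|\hat\theta_{1:k}-y_{1:k}|^2\le k)\le\Pr(\chi_j^2\le\tau k)\le\Pr(\chi_j^2\le2\tau j).
$$
The median of $\chi_k^2$ is below $k$, so the accuracy assumption makes the left side at least $1/2-1/4=1/4$.

For $a<1$, the Chernoff bound gives $\Pr(\chi_j^2\le aj)\le(ae^{1-a})^{j/2}\le(ea)^{1/2}$. Thus either $2\tau\ge1$ or $2e\tau\ge1/16$. In both cases $\tau\ge1/87$. Letting $s\to\infty$ gives $m\ge(\lambda_k-1)/87$. The choice $k=h$ gives the bound on $n+m$.

For the converse, the likelihood ratios at $e_1,\dots,e_k$ reveal $y_1,\dots,y_k$. For $i>k$, averaging $m=\lceil\lambda_{k+1}-1\rceil$ transformed draws gives independent Gaussian variables with means $y_i$ and known variances at most one. Adding independent Gaussian noise to bring every variance to one produces an exact draw from $N(y,I)$. When $k=d$, no draws of the states are needed. ∎
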